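# How Much History Is a Current Forecast Worth? Sharp Thresholds for Large Errors and Random Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble weights can be set from experts' past records alone, or they can also respond to the current forecasts, as in trimmed means and regularized ensemble forecasting. We determine how much extra history makes up for ignoring the current forecasts. The experts' errors are centered Gaussian vectors with an arbitrary unknown covariance, multiplied by a common volatility that is drawn independently in each period. Accuracy is the $p$th moment of the reducible error, $p\ge2$. Rules are compared up to a constant factor that does not depend on the number of experts, the covariance or the rule.

For Gaussian, Laplace, lognormal-volatility and Student-$t$ errors (more than $p$ degrees of freedom), a history-only linear pool with $n$ extra periods can match every translation-equivariant aggregator of at most linear growth if and only if $n\ge p+1$. For a general volatility law with a finite $p$th moment, under a regularity condition, the threshold is $1+p/\min(\kappa,1)$, where $\kappa$ is the order up to which the volatility has negative moments. One period is left undecided when $\kappa\le1$ and $p/\kappa$ is an integer. Frequent calm periods therefore raise the threshold, and heavy upper tails do not. The main tool is a dimension-free endpoint $L^p$ inequality for spherical averages of gradients.

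## 1. Introduction

A decision maker who combines forecasts can judge an expert by the expert's record, or by where the expert's current forecast falls among the others. The first approach leads to the weights of Bates and Granger (1969), Winkler (1981) and Soule et al. (2024). The second leads to the median and to trimmed and Winsorized means, whose appeal includes a lower risk of large errors (Jose and Winkler 2008).

Su et al. (2026) propose Regularized Ensemble Forecasting (REF), which uses both sources, and ask when each source matters more. Their answer is empirical. Their theorem gives REF the same large-crowd rate as the simple mean, and it does not compare REF with weights that use history alone. Such a comparison should cover every way of using the current forecasts. It should also allow for heavy tails and for a concern with large errors.

Earlier theory treats related questions. The cost of estimating weights has been studied for particular rules, both in forecasting (Claeskens et al. 2016) and in the common-mean problem (Neyman and Scott 1948, Graybill and Deal 1959, Norwood and Hinkelmann 1977). Compton and Valiant (2024) and Han et al. (2026) obtain near-optimal rates from one cross-section of independent Gaussian observations with unknown variances. Gibbs and Vasnev (2024) condition the weights on information available at the forecast origin. In regression, Tripuraneni and Mackey (2020) show that knowing the test point can improve on ridge and Lasso predictions. None of these papers measures the value of the current observation in periods of history.

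We measure it in those units. Take any aggregator that sees $T$ past periods and the current forecasts. We ask for the smallest $n$ such that a linear pool, with weights fixed from $T+n$ past periods, is as accurate up to a constant factor under every error covariance. Accuracy is the $p$th moment of the reducible error. The errors are unbiased and Gaussian given a common volatility, which is independent across periods.

The paper makes three contributions.

First, we construct the matching pool for every $p\ge2$. Its weights are the aggregator's gradient, averaged over random linear combinations of the extra periods' forecasts. Under a regularity condition on the volatility, the construction works when $n\ge p+1$ and $n>1+p/\kappa$. Here $\kappa$ is small when calm periods are frequent.

Second, we prove that no history-only pool suffices when $n<1+p/\min(\kappa,1)$. This already holds for two experts with uncorrelated errors. Together the two results give the exact number of periods, apart from one boundary case. In particular, no finite number works for all $p$.

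Third, we prove the averaging inequality on which the construction rests. For Gaussian errors and $p=2$ it is an elementary Hermite computation, of the kind behind classical covariance identities (Houdré and Pérez-Abreu 1995). The work lies in reaching the endpoint $n=p+1$ for $p>2$, with a constant that is free of the dimension and in a form that accommodates unequal volatilities. The argument draws on the smoothing theory of Radon transforms and velocity averages (Strichartz 1981, DiPerna et al. 1991, Bézard 1994). It also uses interpolation with bounded mean oscillation (Fefferman and Stein 1972), Garsia's (1973) lemma on increasing processes, and the martingale approach to Gaussian Sobolev inequalities (Meyer 1984).

## 2. The Value of the Current Forecasts

This section sets out the model, states the thresholds and gives two examples. The formal assumptions and all proofs are in the appendix.

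### 2.1. A Framework for Comparing Aggregation Rules

In period $t$, the forecasts of $k\ge2$ experts and the outcome are

$$
\mu_t=\theta_t\mathbf 1+R_tZ_t\in\mathbb R^k,\qquad y_t=\theta_t+\xi_t .
$$

The levels $\theta_t$ are unknown constants, and $\xi_t\sim N(0,\sigma_y^2)$ is a shock that no expert foresees. The vector $Z_t\sim N(0,\Sigma)$ has an unknown positive definite covariance. The unobserved volatility $R_t>0$ has law $F$. All of these variables are independent, within and across periods. The model of Su et al. (2026), with Gaussian forecasts and outcomes, is the case $R\equiv1$ and $\Sigma=\sigma_0^2I$.

The target period has index $0$, and we write $\mu=\mu_0$. The loss of a forecast $\hat y$ is

$$
L_p(\hat y)=\mathbb E|\hat y-\theta_0|^p .
$$

For $p=2$ this is the mean squared prediction error less the irreducible term $\sigma_y^2$. Larger $p$ gives more weight to large errors.

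Let $H$ contain the forecasts and outcomes of $T\ge0$ past periods. An **aggregator** is a Borel function $g(\mu;H)$ such that, for some finite $b(H)$,

$$
g(\mu+c\mathbf 1;H)=g(\mu;H)+c\quad(c\in\mathbb R),\qquad |g(\mu;H)|\le b(H)(1+|\mu|).
$$

The class includes the median, trimmed and Winsorized means, and REF centered at the simple mean. It includes any rule whose weights are nonnegative, sum to one, and depend on the history and on the current deviations from the simple mean.

A **history-only pool** is a forecast $w^\top\mu$ with $\mathbf 1^\top w=1$, where $w$ is a function of past forecasts and outcomes. It **matches $g$ within a factor $C$** if

$$
L_p(w^\top\mu)\le C\,L_p(g)\qquad\text{for all }\Sigma,\ \sigma_y\text{ and }(\theta_t).
$$

Call $n$ *sufficient* if there is one finite $C$ with the following property. For every $k$, every $T$ and every aggregator $g$, some history-only pool using $T+n$ periods matches $g$ within $C$. The **worth** $N(p,F)$ of the current forecasts is the smallest sufficient $n$.

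The feature of $F$ that determines the worth is its **calm index**

$$
\kappa=\sup\{s\ge0:\ \mathbb ER^{-s}<\infty\}\in[0,\infty].
$$

If $\mathbb P(R\le r)$ has order $r^\kappa$ near zero, then $\kappa$ is that exponent. A small $\kappa$ means that there are many periods in which all the experts nearly agree.

### 2.2. Theoretical Properties

A simple benchmark shows that the answer must depend on $p$. Write $\zeta$ for a standard normal variable.

**Proposition 1.** *Let three experts have independent Gaussian errors with standard deviations $1$, $1$ and $M\ge1$, in an unknown order. For every $M$ and every order, the median satisfies $\mathbb P(|\hat y-\theta_0|>x)\le2\,\mathbb P(|\zeta|>x)$. For every history-only pool using $N$ periods and every $x\ge1/3$, there are an $M$ and an order for which*

$$
\mathbb P(|w^\top\mu-\theta_0|>x)\ge\tfrac1{10}(3x)^{-N}.
$$

The median has Gaussian tails with no history at all. A history-only pool has polynomial worst-case tails, however long its history is.

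The first main result shows that finitely many periods suffice for each fixed moment. Assumption 1 is the model above with $\mathbb ER^p<\infty$. Assumption 2 is a regularity condition on $F$ that holds for every law in Table 1.

**Theorem 1.** *Let $p\ge2$ and let Assumptions 1 and 2 hold. Suppose that $n\ge p+1$ and $n>1+p/\kappa$. There is a constant $C=C(p,n,F)$ such that every aggregator $g$ using $T$ periods is matched within $C$ by a history-only pool $W^\top\mu$ using $T+n$ periods. In addition:*

*(a) $W$ does not use the outcomes of the $n$ extra periods.*

*(b) If $g$ is nondecreasing in each current forecast, then $W\ge0$.*

*(c) For every fixed $v$ with $\mathbf 1^\top v=1$,*

$$
\mathbb E|W^\top\mu-v^\top\mu|^p\le C\,\mathbb E|g-v^\top\mu|^p .
$$

*(d) Assumption 2 can be dropped for aggregators that satisfy $g(c\mu;H)=cg(\mu;H)$ for all $c>0$.*

In part (c), $v$ may be the minimum-variance weight vector for the true $\Sigma$. The pool then stays as close to this oracle as $g$ does, up to the constant. Part (d) covers the median and the trimmed and Winsorized means.

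The second main result is the converse. It needs no regularity condition.

**Theorem 2.** *Let $p\ge1$ and let Assumption 1 hold. Suppose that $n<1+p/\min(\kappa,1)$, where the right side is infinite if $\kappa=0$. For every $k\ge2$ and $T\ge0$ there is an aggregator that no history-only pool using $T+n$ periods matches within any finite factor. This remains true if $\Sigma$ is restricted to be diagonal.*

**Corollary 1.** *Let $p\ge2$ and let Assumptions 1 and 2 hold. Then*

$$
N(p,F)=\begin{cases}
\lceil p\rceil+1, & \kappa>1,\\
\lfloor p/\kappa\rfloor+2, & 0<\kappa\le1\text{ and }p/\kappa\text{ is not an integer},\\
\infty, & \kappa=0.
\end{cases}
$$

*If $0<\kappa\le1$ and $p/\kappa$ is an integer, then $N(p,F)$ is $p/\kappa+1$ or $p/\kappa+2$.*

**Table 1. The worth of the current forecasts, in periods of history.**

| Errors | Volatility | $\kappa$ | $p=2$ | $p=4$ |
|---|---|---|---|---|
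| Gaussian | $R\equiv1$ | $\infty$ | 3 | 5 |
| Student-$t_\nu$, $\nu>p$ | $R^2=\nu/\chi^2_\nu$ | $\infty$ | 3 | 5 |
| Lognormal volatility | $\log R$ normal | $\infty$ | 3 | 5 |
| Laplace | $R^2$ exponential | 2 | 3 | 5 |
| Variance-gamma | $R^2\sim\mathrm{Gamma}(0.3)$ | 0.6 | 5 | 8 |
| Variance-gamma | $R^2\sim\mathrm{Gamma}(0.15)$ | 0.3 | 8 | 15 |

**Remark 1.** Theorem 1 also holds for the total error $\mathbb E|\hat y-y_0|^p$, with a larger constant. Indeed, Jensen's inequality gives $\|g-\theta_0\|_p\le\|g-y_0\|_p$, and hence $\|\xi_0\|_p\le2\|g-y_0\|_p$. Theorem 2 is a statement about the reducible error only.

### 2.3. Illustrative Examples: Calm Periods and the REF Rule

The threshold can be read off from two experts. Suppose that the second expert is far less accurate than the first, but that small disagreements would suggest the opposite.

A history-only pool is misled if all $n$ extra periods happen to show disagreements of relative size $\varepsilon$. This has probability about $\varepsilon^{\kappa_*n}$, where $\kappa_*=\min(\kappa,1)$, and the resulting error has order one.

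An aggregator is misled if the current disagreement is that small. This has the larger probability $\varepsilon^{\kappa_*}$. However, the two forecasts then nearly coincide, so the mistake costs only $\varepsilon^p$. The two expected losses are comparable when $\kappa_*n=\kappa_*+p$. Theorem 1 shows that adding experts and correlations does not raise this threshold.

REF itself has this structure. Take $k=2$, the identity transformation, the $L^2$ penalty with a fixed $\lambda>0$, and prior weights $(s_1,s_2)$. With $\Delta=\mu_2-\mu_1$ denoting the difference between the two current forecasts, its forecast is

$$
g_{\rm REF}=\bar\mu+\Big(s_2-\tfrac12\Big)\frac{\Delta}{1+\Delta^2/(4\lambda)}. \tag{1}
$$

**Proposition 2.** *Let the errors be Gaussian and let $p\ge2$. Take $g=g_{\rm REF}$ with $0<s_2<1$ and $s_2\ne1/2$. If $n<p+1$, then no history-only pool using $n$ periods satisfies the inequality of Theorem 1(c), with $v$ the minimum-variance weights, for a finite constant and for all diagonal $\Sigma$, all $\sigma_y$ and all $(\theta_t)$.*

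Under this criterion, the simplest REF specification already needs the full number of periods.

## 3. Constructing the History-Only Weights

### 3.1. Averaging the Gradient

Let $X$ be the $k\times n$ matrix of forecasts from the extra periods. For a random vector $u\in\mathbb R^n$, treat $Xu$ as an artificial cross-section of forecasts, and set

$$
W=\mathbb E_u\,\nabla g(Xu;H). \tag{2}
$$

For Gaussian errors, $u$ is uniform on the unit sphere. Otherwise, $u$ is uniform on a cube $[c,2c]^n$, with $c$ chosen from $F$.

Translation equivariance makes the entries of $\nabla g$ sum to one. It also removes the unknown levels $\theta_t$ from (2). If $g$ is not smooth, $W$ is defined as a limit of (2) over smooth approximations. Appendix A.4 shows that this limit exists even when $g$ is discontinuous.

For the median, $W_i$ is the probability that expert $i$ is the median of $Xu$. With three experts and Gaussian errors, the rows of $X$ form a triangle in $\mathbb R^n$, and $W_i$ is the angle at vertex $i$ divided by $\pi$.

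### 3.2. A Dimension-Free Averaging Inequality

An accurate aggregator can have a very large gradient. The next theorem shows that the average in (2) cancels enough of it.

Let $\omega$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^n$. For a function on $\mathbb R^k$, let $\|\cdot\|_p$ denote its norm under the standard Gaussian measure. Put $d=n-1$ and $d'=d/(d-1)$.

**Theorem 3.** *Let $p\ge2$ and $n\ge p+1$. Let $G$ be a $k\times n$ matrix of independent standard normal variables. Let $(e_a)_{a\in S}$ be a jointly measurable family of smooth functions on $\mathbb R^k$. Suppose that the functions and their derivatives of each order grow at most linearly, uniformly in $a$. Then*

$$
\Big(\mathbb E\Big|\int_S\nabla e_a(Ga)\,d\omega(a)\Big|^p\Big)^{1/p}\le C_{p,n}\Big(\int_S\|e_a\|_p^{d'}\,d\omega(a)\Big)^{1/d'}, \tag{3}
$$

*where $C_{p,n}$ does not depend on $k$.*

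The right side contains no derivative. Allowing $e_a$ to vary with $a$ is what handles unequal volatilities, and the exponent $d'$ is what produces the term $p/\kappa$.

## 4. Discussion: Balance Between Current and Historical Information

Fix any prior on $\Sigma$, or take the worst case over any class of covariances. Let $L^*_{\rm all}(T)$ and $L^*_{\rm hist}(T)$ be the optimal losses of aggregators and of history-only pools. Under the conditions of Theorem 1,

$$
C^{-1}L^*_{\rm hist}(T+n)\le L^*_{\rm all}(T)\le L^*_{\rm hist}(T).
$$

Every lower bound for history-only weights therefore extends to all aggregators, at a cost of $n$ periods and a constant. Within this model, current forecasts can give more than a constant-factor gain only where $n$ more periods would do so. Corollary 1 shows that $n$ grows with the concern for large errors and with the frequency of calm periods.

Some restriction on the error law is necessary. With independent errors that are uniform on $[-1,1]$, the midrange has $L_2=2/\{(k+1)(k+2)\}$, while every history-only pool has $L_2\ge1/(3k)$. No amount of history closes that gap.

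## 5. Conclusions

For unbiased experts whose errors are Gaussian given a regular, independently drawn common volatility, we have found how much history replaces the current forecasts up to a constant factor. For the $p$th moment of the reducible error, $p\ge2$, the threshold is $1+p/\min(\kappa,1)$. The upper tail of the volatility affects the constant but not the threshold.

Several questions remain. For $1\le p<2$, which includes absolute error, we prove only the lower bound. We do not decide the boundary case in Corollary 1, and we have not optimized the constants. Persistent biases and serially dependent errors are outside the model.

## A. Appendix

### A.1. Technical Assumptions

**Assumption 1.** The data follow the model of Section 2.1, and $\mathbb ER^p<\infty$.

**Assumption 2.** Either $R\equiv1$, or $R$ has a density $f$ with the following property. For every $L>1$ and $\alpha>0$ there are $c_0>0$ and $C<\infty$ such that

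$$
\mathbb P(c_0r\le R\le Lc_0r)\,\mathbb P(R\le Lc_0r)^{\alpha}\le C\,rf(r)\qquad\text{for all }r>0. \tag{4}
$$

To check (4), bound the first probability by $\log L$ times the supremum of $xf(x)$ over $[c_0r,Lc_0r]$.

- For Student-$t$ errors, $xf(x)\propto x^{-\nu}e^{-\nu/(2x^2)}$. With $c_0=1/L$, the supremum is at most $L^\nu rf(r)$.
- For variance-gamma and Laplace errors, after rescaling, $xf(x)\propto x^\kappa e^{-x^2}$. With $c_0=1$, the supremum is at most $L^\kappa rf(r)$.
- For lognormal volatility, take $c_0=1$. The function $xf(x)$ is eventually decreasing, which handles large $r$. As $r\to0$, the Gaussian tail bound gives $\mathbb P(R\le Lr)^{1+\alpha}=o(rf(r))$.

### A.2. Proof of Proposition 1

The median of three numbers lies between any two of them. Applying this to the two accurate experts gives the first claim.

For the second claim, start from standard deviations $(1,1,1)$. Since the weights sum to one, some index $i$ satisfies $\mathbb P(|w_i|\ge1/3)\ge1/3$. Raise that expert's standard deviation to $M=3x$. The likelihood ratio of the history is at least $M^{-N}$ everywhere, so the event now has probability at least $M^{-N}/3$. On this event the pool's error is conditionally normal with standard deviation at least $x$. Finally, $\mathbb P(|\zeta|>1)/3>1/10$. ∎

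### A.3. Proof of Theorem 3

Constants in this subsection depend only on $p$ and $n$. Tensors carry the Euclidean norm.

Let $(G_t)_{0\le t\le1}$ be a standard Brownian motion in the space of $k\times n$ matrices, with $G_1=G$ and filtration $(\mathcal F_t)$. For each $a\in S$, the process $G_ta$ is a standard Brownian motion in $\mathbb R^k$. Write $Q_t\phi(x)=\mathbb E\phi(x+\sqrt t\,\eta)$ with $\eta\sim N(0,I_k)$. For $j\ge1$ and $t<1$, define

$$
\Phi^j_t[e]=\int_S\nabla^jQ_{1-t}e_a(G_ta)\otimes a^{\otimes(j-1)}\,d\omega(a).
$$

This is defined for any real or complex family with $\int\|e_a\|_2\,d\omega<\infty$.

Let $\phi_j$ denote the Hermite component of degree $j$ of a square-integrable function $\phi$. For $a,b\in S$, $\rho=a^\top b$ and $K\ge1$, Mehler's formula reads

$$
\mathbb E\big\langle\nabla^KQ_{1-t}\phi(G_ta),\nabla^KQ_{1-t}\psi(G_tb)\big\rangle=\sum_{j\ge K}\frac{j!}{(j-K)!}(t\rho)^{j-K}\langle\phi_j,\psi_j\rangle. \tag{5}
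$$

To verify it, take $\phi(x)=e^{h^\top x-|h|^2/2}$ and $\psi(x)=e^{\tilde h^\top x-|\tilde h|^2/2}$. Both sides then equal $(h^\top\tilde h)^Ke^{t\rho h^\top\tilde h}$, and these functions span a dense subspace.

Fix an integer $K>p/2$, so that $K\ge2$. Let $\ell'=2d/p\ge2$, and let $\ell\in(1,2]$ be its conjugate exponent.

**Lemma 1.** *For every family $e$ and every $s\in[0,1)$,*

$$
\mathbb E\int_0^1(1-t)^{K-1-p/2}|\Phi^K_t|^2dt\le C\Big(\int\|e_a\|_2^\ell\,d\omega\Big)^{2/\ell}, \tag{6}
$$

$$
\mathbb E\Big[\Big(\int_s^1(1-t)^{K-1}|\Phi^K_t|^2dt\Big)^{1/2}\,\Big|\,\mathcal F_s\Big]\le\sqrt{(K-1)!}\int\|e_a\|_\infty\,d\omega. \tag{7}
$$

*Proof.* Put $\varphi_j(a)=\|(e_a)_j\|_2$. The factors $a^{\otimes(K-1)}$ and $b^{\otimes(K-1)}$ contribute $\rho^{K-1}$ to the inner product. By (5) and the beta integral, the left side of (6) is at most

$$
\Gamma(K-p/2)\sum_{j\ge K}\frac{j!}{\Gamma(j+1-p/2)}\iint\varphi_j(a)\varphi_j(b)|a^\top b|^{j-1}\,d\omega(a)\,d\omega(b).
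$$

The ratio inside the sum is at most $Cj^{p/2}$. For $q\ge0$ and any $a\in S$,

$$
\int|a^\top b|^q\,d\omega(b)=\frac{\Gamma(n/2)\,\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma((q+n)/2)}\le C(1+q)^{-d/2}.
$$

Hence the kernel $|a^\top b|^{j-1}$ has $L^{d/p}(\omega)$ norm at most $Cj^{-p/2}$ in either variable.

We have $d/p\ge1$ and $p/d=2/\ell'$. Young's inequality for integral operators therefore bounds the double integral by $Cj^{-p/2}\|\varphi_j\|^2_{L^\ell(\omega)}$. The powers of $j$ cancel. Since $\ell\le2$, Minkowski's inequality gives

$$
\sum_j\|\varphi_j\|^2_{L^\ell(\omega)}\le\Big\|\Big(\sum_j\varphi_j^2\Big)^{1/2}\Big\|^2_{L^\ell(\omega)}.
$$

This proves (6).

For (7), the triangle inequality in $a$ and Jensen's inequality reduce the claim to

$$
\mathbb E\Big[\int_s^1(1-t)^{K-1}|\nabla^KQ_{1-t}e_a(G_ta)|^2dt\,\Big|\,\mathcal F_s\Big]\le(K-1)!\,\|e_a\|_\infty^2 .
$$

Use the Markov property and Brownian scaling, and apply (5) with $b=a$ to $\phi(x)=e_a(G_sa+\sqrt{1-s}\,x)$. The left side equals $(K-1)!\sum_{j\ge K}\|\phi_j\|_2^2$, which gives the bound. ∎

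For $j\ge2$, define

$$
I_j=\Big\|\Big(\int_0^1(1-t)^{j-2}|\Phi^j_t|^2dt\Big)^{1/2}\Big\|_{L^p(\mathbb P)} .
$$

**Lemma 2.** *For every real family $e$, $\ I_K\le C\big(\int\|e_a\|_p^{d'}d\omega\big)^{1/d'}$.*

*Proof.* For $p=2$ we have $\ell=d'$, and the claim is (6). Let $p>2$.

It suffices to bound the integral over $t\le1-\delta$, uniformly in $\delta>0$. By (5), the map $e\mapsto\Phi^K_t[e]$ is continuous from $L^{d'}(\omega;L^p)$ to $L^2(\mathbb P)$, uniformly for such $t$. By density and Fatou's lemma, we may assume that $e$ is a finite linear combination of products of indicators. Put $\lambda_a=\|e_a\|_p$, and normalize so that $\int\lambda_a^{d'}d\omega=1$.

For complex $z$ with $0\le\operatorname{Re}z\le1$, define

$$
e^z_a=\operatorname{sgn}(e_a)\,|e_a/\lambda_a|^{pz/2}\,\lambda_a^{d'(1-z/\ell')},
$$

$$
\Psi^z_t=(1-t)^{(K-1)/2-pz/4}\,\Phi^K_t[e^z]\,1\{t\le1-\delta\}.
$$

Here $e^z_a$ is set to zero where $e_a=0$ or $\lambda_a=0$. The family has three properties:

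- At $z_0=2/p$ we have $e^{z_0}=e$, because $z_0/\ell'=1/d$.
- If $\operatorname{Re}z=0$, then $\int\|e^z_a\|_\infty\,d\omega\le1$.
- If $\operatorname{Re}z=1$, then $\int\|e^z_a\|_2^\ell\,d\omega=1$.

Let

$$
A_s=\Big(\int_0^s|\Psi^{z_0}_t|^2dt\Big)^{1/2},\qquad Y^z_s=\Big(\int_s^1|\Psi^z_t|^2dt\Big)^{1/2}.
$$

The process $A$ is bounded, adapted, nondecreasing and absolutely continuous, and $A_0=0$. We must bound $D=\mathbb EA_1^p$. Define

$$
J(z)=\mathbb E\int_0^1Y^z_s\,A_s^{\,p-1-p\operatorname{Re}z/2}\,dA_s .
$$

Since $A_1-A_s\le Y^{z_0}_s$,

$$
D=p(p-1)\,\mathbb E\int_0^1(A_1-A_s)A_s^{p-2}\,dA_s\le p(p-1)\,J(z_0). \tag{8}
$$

The quantity $J(z)$ is the norm of $A_s^{p-1-pz/2}\,1_{(s,1)}\Psi^z$ in the Banach space $L^1(d\mathbb P\,dA_s;L^2(dt))$. This function of $z$ is bounded and continuous on the closed strip and analytic inside it. The three-lines theorem therefore applies to $J$.

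If $\operatorname{Re}z=0$, condition on $\mathcal F_s$ inside the integral. This is allowed because $A_s^{p-1}\,dA_s/ds$ is adapted. Then (7) gives

$$
J(z)\le C\,\mathbb E\int_0^1A_s^{p-1}dA_s\le CD.
$$

If $\operatorname{Re}z=1$, then $Y^z_s\le Y^z_0$. The Cauchy–Schwarz inequality and (6) give

$$
J(z)\le\frac2p\,\mathbb E\big[Y^z_0A_1^{p/2}\big]\le CD^{1/2}.
$$

Hence $J(z_0)\le CD^{1-z_0/2}=CD^{1-1/p}$. Together with (8) and $D<\infty$, this gives $D\le C$. ∎

*Proof of Theorem 3.* Under the smoothness assumption, $\Phi^j_t$ extends to $t=1$. The left side of (3) is $I_1:=\|\Phi^1_1\|_{L^p(\mathbb P)}$. Itô's formula gives

$$
d\Phi^j_t=\Phi^{j+1}_t\cdot dG_t,
$$

where the last $\mathbb R^k$ index and the last $\mathbb R^n$ index are contracted with $dG_t$.

We use the Burkholder–Davis–Gundy inequality in Hilbert space (see Marinelli and Röckner 2016). It states that a continuous martingale $M$ with $M_0=0$ in a separable Hilbert space satisfies $\mathbb E|M_1|^p\le C_p\,\mathbb E\langle M\rangle_1^{p/2}$, with $C_p$ depending only on $p$. Applied to $\Phi^1$, it gives $I_1\le|\Phi^1_0|+CI_2$.

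For $j\ge2$, regard $s\mapsto(\Phi^j_{t\wedge s})_{0\le t\le1}$ as a martingale with values in $L^2((1-t)^{j-2}dt)$. Its quadratic variation is

$$
\frac1{j-1}\int_0^1(1-s)^{j-1}|\Phi^{j+1}_s|^2ds .
$$

Thus $I_j\le|\Phi^j_0|+CI_{j+1}$ for every $j\ge1$.

By (5) at $t=0$, $|\Phi^j_0|\le\sqrt{j!}\int\|e_a\|_2\,d\omega$, which is at most a constant times the right side of (3). Iterating up to $I_K$ and applying Lemma 2 completes the proof. ∎

### A.4. Proof of Theorem 1

Condition on $H$ and suppress it from the notation. Number the extra periods $1,\dots,n$. Given their volatilities, write

$$
(R_1u_1,\dots,R_nu_n)=ra,\qquad r>0,\quad a\in S .
$$

For both laws of $u$ in Section 3.1, $r$ stays in a compact subset of $(0,\infty)$, and $a$ has a bounded density $h$ with respect to $\omega$. Let $M=\sup h$. For a fixed $v\in\mathbb R^k$ and $Z\sim N(0,\Sigma)$, put

$$
\mathcal E(r)=\mathbb E|g(rZ)-v^\top rZ|^p .
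$$

**Lemma 3.** *There is a statistic $W$, depending only on $H$ and $X$, such that $\mathbf 1^\top W=1$ and, for all $\Sigma$ and $v$,*

$$
\mathbb E\big[|\Sigma^{1/2}(W-v)|^p\,\big|\,R_1,\dots,R_n\big]\le C_{p,n}\,M^{p/d}\,\mathbb E_u\big[r^{-p}\mathcal E(r)\big]. \tag{9}
$$

*If $g$ is nondecreasing, then $W\ge0$.*

*Proof.* First let $\phi$ be a smooth function that, together with each of its derivatives, grows at most linearly. Suppose that $\nabla\phi$ is unchanged by shifts along $\mathbf 1$. Write $(Z_1,\dots,Z_n)=\Sigma^{1/2}G$. Then $\nabla\phi(Xu)=\nabla\phi(r\Sigma^{1/2}Ga)$, and so

$$
\Sigma^{1/2}\,\mathbb E_u\nabla\phi(Xu)=\int\nabla e_a(Ga)\,d\omega(a),\qquad e_a(x)=h(a)\,\mathbb E_u\big[r^{-1}\phi(r\Sigma^{1/2}x)\,\big|\,a\big].
$$

Let $\chi(a)=\mathbb E_u[\,r^{-1}(\mathbb E_Z|\phi(rZ)|^p)^{1/p}\mid a\,]$, so that $\|e_a\|_p\le h(a)\chi(a)$. Since $d'\le2\le p$,

$$
\int(h\chi)^{d'}d\omega\le M^{d'-1}\,\mathbb E_u\chi(a)^{d'}\le M^{d'-1}\big(\mathbb E_u\chi(a)^p\big)^{d'/p}.
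$$

Use Theorem 3, the identity $(d'-1)/d'=1/d$, and Jensen's inequality. Conditionally on the volatilities, they give

$$
\mathbb E\big|\Sigma^{1/2}\,\mathbb E_u\nabla\phi(Xu)\big|^p\le C\,M^{p/d}\,\mathbb E_u\big[r^{-p}\,\mathbb E_Z|\phi(rZ)|^p\big]. \tag{10}
$$

Now let $g_m$ be the convolution of $g$ with a standard mollifier supported in the ball of radius $1/m$. Each $g_m$ is smooth and translation equivariant, and it is nondecreasing if $g$ is. Moreover, $g_m\to g$ almost everywhere, under a common linear growth bound.

Put $W_m=\mathbb E_u\nabla g_m(Xu)$. Apply (10) to $\phi=g_m-g_{m'}$ and use dominated convergence. This shows that $(W_m)$ is Cauchy in probability.

Each $W_m$ depends on $X$ only through its column-centered version. The law of that matrix is equivalent to Lebesgue measure on the space of centered matrices, for every $\Sigma$ and all volatilities. The limit $W$ can therefore be chosen once for all parameter values. It is jointly measurable in $(H,X)$ if we take the limit along a rapidly converging subsequence whose indices are chosen measurably in $H$.

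The sum constraint and nonnegativity pass to the limit. Applying (10) to $\phi(x)=g_m(x)-v^\top x$ and using Fatou's lemma gives (9). ∎

*Proof of Theorem 1.* The target period is independent of $W$, so

$$
\mathbb E|(W-v)^\top R_0Z_0|^p=\mathbb ER^p\;\mathbb E|\zeta|^p\;\mathbb E|\Sigma^{1/2}(W-v)|^p .
$$

It is therefore enough to prove

$$
\mathbb E\big[M^{p/d}r^{-p}\mathcal E(r)\big]\le C\,\mathbb E\,\mathcal E(R). \tag{11}
$$

After averaging over $H$, the choice $v=0$ gives the main claim, and the choice $\mathbf 1^\top v=1$ gives (c). Parts (a) and (b) are contained in Lemma 3.

*Case 1: $R\equiv1$.* Take $u$ uniform on the sphere. Then $M=r=1$, and (11) is immediate.

*Case 2: $R$ has a density satisfying (4).* Take $u$ uniform on $[c,2c]^n$. Let $R_*=R_{t_*}$ be the largest of the $n$ volatilities, and put $L=2\sqrt n$. Then

$$
cR_*\le r\le LcR_* .
$$

The vector $ra$ is uniform on a box of volume $c^n\prod_tR_t$. Integrating its density along rays gives

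$$
M\le C_n\prod_{t\ne t_*}\frac{R_*}{R_t},\qquad\text{and hence}\qquad M^{p/d}r^{-p}\le Cc^{-p}\prod_{t\ne t_*}R_t^{-p/d}. \tag{12}
$$

Given the volatilities, $r$ has density at most $4n/r$. To see this, fix all coordinates of $ra$ except coordinate $t_*$. That coordinate has density $1/(cR_*)\le L/r$, and the derivative of $r$ with respect to it is at least $1/L$.

Summing over the possible values of $t_*$ and using independence, the left side of (11) is at most

$$
C\int_0^\infty\frac{\mathcal E(r)}{r}\;\mathbb P\Big(\frac r{Lc}\le R\le\frac rc\Big)\Big(\mathbb E\big[R^{-p/d};\,R\le r/c\big]\Big)^d\,dr .
$$

Because $n>1+p/\kappa$, we can choose $s$ with $p/d<s<\kappa$. By Hölder's inequality, the last factor is at most

$$
(\mathbb ER^{-s})^{p/s}\,\mathbb P(R\le r/c)^\alpha,\qquad\alpha=d-p/s>0 .
$$

Take $c_0$ from Assumption 2 for this $L$ and $\alpha$, and set $c=1/(Lc_0)$. By (4), the integral is at most $C\int\mathcal E(r)f(r)\,dr$. This is (11).

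*Case 3: $g$ is positively homogeneous.* Take $u$ uniform on $[1,2]^n$. Now $\mathcal E(r)=r^p\mathcal E(1)$. By the first bound in (12),

$$
\mathbb EM^{p/d}\le Cn\,\mathbb ER^p\,(\mathbb ER^{-p/d})^d<\infty .
$$

This gives (11) without Assumption 2 and proves (d). ∎

### A.5. Proof of Theorem 2

We begin with a change-of-measure bound.

**Lemma 4.** *Let $P_A$ and $P_B$ be two laws for the data of one period, and let $N\ge1$. Suppose that a measure $\tilde P\le P_A$ has mass at least $1-1/(4N)$ and satisfies $P_B\ge\beta\tilde P$. Then $P_A^{\otimes N}(E)\ge3/4$ implies $P_B^{\otimes N}(E)\ge\beta^N/2$.*

*Proof.* The positive measure $P_A^{\otimes N}-\tilde P^{\otimes N}$ has mass at most $1/4$. Hence $\tilde P^{\otimes N}(E)\ge1/2$, and the claim follows from $P_B^{\otimes N}\ge\beta^N\tilde P^{\otimes N}$. ∎

*Proof of Theorem 2.* Let $\Delta_t=\mu_{t,2}-\mu_{t,1}$. Define $g_\tau$ to follow expert 2 if $|\Delta_t|\le\tau$ in the target period and in all $T$ periods of $H$, and to follow expert 1 otherwise.

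Suppose that some pool using $N=T+n$ periods matches $g_1$ within a factor $C$ over diagonal covariances. A change of units then gives, for every $\tau>0$, a pool $w$ that matches $g_\tau$ within the same $C$. Take $\sigma_y=1$, and average the inequality over independent levels $\theta_t\sim N(0,1)$.

Let $\kappa_*=\min(\kappa,1)$. By hypothesis, $\kappa_*N<p+\kappa_*(T+1)$. We can therefore choose exponents $s_-$ and $s_+$ such that

$$
s_+N<p+s_-(T+1). \tag{13}
$$

Here $s_-\in[0,1]$ satisfies $\mathbb ER^{-s_-}<\infty$. We take $s_+=1$ if $\kappa\ge1$, and $s_+\in(\kappa,1)$ if $\kappa<1$.

For small $\varepsilon$, put $\eta=\varepsilon^{T+2}$ and $\tau=\Lambda\varepsilon$, with $\Lambda$ to be chosen. Consider two diagonal covariances, with standard deviations

$$
A:\ (\varepsilon,\eta,b,\dots,b),\qquad B:\ (\eta,1,1,\dots,1).
$$

Here $b=1$ if $\kappa\ge1$, and $b=\varepsilon$ if $\kappa<1$. The constants below do not depend on $\varepsilon$.

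*Step 1: under $A$, the pool must favor expert 2.* The aggregator's error is at most expert 2's error plus $|\Delta_0|\,1\{\max_t|\Delta_t|>\Lambda\varepsilon\}$. Each $|\Delta_t|/\varepsilon$ is at most $\sqrt2R_t|\zeta_t|$ with $\zeta_t$ standard normal. Since $\mathbb ER^p<\infty$, dominated convergence gives

$$
L_p(g_\tau)\le C'\eta^p+\delta(\Lambda)\varepsilon^p,\qquad\text{where }\delta(\Lambda)\to0\text{ as }\Lambda\to\infty .
$$

If $w_2<1/2$, then $\sum_{i\ne2}w_i^2\ge1/\{4(k-1)\}$. The pool's loss is therefore at least $c\,\varepsilon^p\,\mathbb P_A(w_2<1/2)$. We can thus fix $\Lambda$ so that, for all small $\varepsilon$,

$$
\mathbb P_A(w_2\ge1/2)\ge3/4 .
$$

*Step 2: under $B$, the pool is sometimes misled.* We show that, along a sequence $\varepsilon\to0$,

$$
\mathbb P_B(w_2\ge1/2)\ge c\,\varepsilon^{s_+N}. \tag{14}
$$

This is immediate if $N=0$. Otherwise we verify Lemma 4 with $\beta=c\,\varepsilon^{s_+}$.

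Suppose first that $\kappa\ge1$. Given $R=r$, the vector $(\mu_t,y_t)$ is Gaussian with covariance

$$
\mathbf 1\mathbf 1^\top+\operatorname{diag}(r^2\sigma_1^2,\dots,r^2\sigma_k^2,1).
$$

Let $\tilde P$ be its law under $A$, restricted to the event that $R$ lies in a large compact subset of $(0,\infty)$ and the data lie in a large box. Both sets can be chosen independently of $\varepsilon$ so that $\tilde P$ has the required mass.

On this range of $r$, the determinant under $A$ is at least $c\,\varepsilon^2$. Hence $\tilde P$ has density at most $C'/\varepsilon$. Under $B$, the covariances with $\eta\in[0,1]$ and $r$ in the same range form a compact set of positive definite matrices. The density under $B$ is therefore bounded below on the box. This gives $P_B\ge c\,\varepsilon\tilde P$.

Suppose next that $\kappa<1$. There are infinitely many dyadic $\varepsilon$ with

$$
\mathbb P(\varepsilon/2<R\le\varepsilon)\ge\varepsilon^{s_+},
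$$

since otherwise $\mathbb ER^{-s}$ would be finite for some $s>\kappa$. Use the coordinates

$$
\Big(\mu_{t,1},\ y_t,\ \frac{\mu_{t,2}-\mu_{t,1}}\varepsilon,\ \dots,\ \frac{\mu_{t,k}-\mu_{t,1}}\varepsilon\Big).
$$

Consider their conditional covariances under $A$ with $R$ in a fixed compact subset of $(0,\infty)$, and under $B$ with $R/\varepsilon\in[1/2,1]$. In both cases the covariances converge uniformly, as $\varepsilon\to0$, to a compact family of positive definite matrices.

Define $\tilde P$ as before, in these coordinates. Its density is bounded. The density under $B$ on the box is at least $c\,\mathbb P(\varepsilon/2<R\le\varepsilon)$. This gives $P_B\ge c\,\varepsilon^{s_+}\tilde P$ and proves (14).

*Step 3: comparison under $B$.* Expert 2 has unit scale under $B$. By (14), the pool's loss is at least $c\,\varepsilon^{s_+N}$.

The aggregator's error is at most expert 1's error, plus $\tau$ on the event that all $T+1$ disagreements are at most $\tau$. In each period,

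$$
\mathbb P_B(|\Delta_t|\le\tau)\le\mathbb E\min(1,\tau/R)\le\tau^{s_-}\mathbb ER^{-s_-}.
$$

Since $\eta^p\le\varepsilon^{p+T+1}$, it follows that $L_p(g_\tau)\le C'\varepsilon^{p+s_-(T+1)}$. By (13), the ratio of the two losses is unbounded as $\varepsilon\to0$. This is a contradiction. ∎

Corollary 1 follows by comparing the integers allowed by Theorem 1 with those excluded by Theorem 2.

### A.6. Proof of Proposition 2

With two experts, both squared deviations from the simple mean equal $q=\Delta^2/4$. The REF objective is

$$
q(w_1^2+w_2^2)+\lambda\sum_{i=1}^2(w_i-s_i)^2 .
$$

Its minimizer on the simplex has $w_2=(q/2+\lambda s_2)/(q+\lambda)$, which gives (1).

Suppose that a pool $w$ using $n$ periods satisfies the inequality with a finite constant. For a large $M$, take $\sigma_y=M$ and average over independent levels $\theta_t\sim N(0,M^2)$.

Under covariance $A$, let the error variances be $(a^2s_2,\,a^2s_1)$. Then $v_2=s_2$ and $\Delta\sim N(0,a^2)$. By (1),

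$$
|g_{\rm REF}-v^\top\mu|\le|\Delta|^3/(4\lambda).
$$

The pool's deviation from $v^\top\mu$ is $(w_2-s_2)\Delta$. The assumed inequality therefore gives $\mathbb E_A|w_2-s_2|^p=O(a^{2p})$, uniformly in $M$. Fix $a$ so small that

$$
\mathbb P_A\big(|w_2-s_2|\le\tfrac12|s_2-\tfrac12|\big)\ge\tfrac34 .
$$

Under covariance $B$, let both variances be $M^2/2$. Then $v^\top\mu=\bar\mu$. The function $x\mapsto|x/(1+x^2/(4\lambda))|^p$ is integrable, so

$$
\mathbb E_B|g_{\rm REF}-\bar\mu|^p=O(1/M).
$$

Divide all data by $M$. Under $A$, the one-period laws are tight and have density $O(M)$. Under $B$, the one-period law is a fixed nondegenerate Gaussian. Lemma 4 applies with $\beta=c/M$, so under $B$ the event $|w_2-\tfrac12|\ge\tfrac12|s_2-\tfrac12|$ has probability at least $cM^{-n}$. The same bound is immediate if $n=0$. It follows that

$$
\mathbb E_B|w^\top\mu-\bar\mu|^p\ge cM^{p-n}.
$$

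For $n<p+1$ this is not $O(1/M)$, which is a contradiction. ∎
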